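\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathrm{T}}
\def\Ot{\widetilde O}
\def\bu{\bar u}
\def\bv{\bar v}
\def\cN{\mathcal N}
\def\cD{\mathcal D}
\def\cP{\mathcal P}
\def\cI{\mathcal I}
\def\cR{\mathcal R}
\def\per{\operatorname{per}}

\begin{document}

\title{Universality in total variation for large-scale penalized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field theories of penalized regression are derived for Gaussian measurement matrices and then applied to many others. Universality theorems justify this for quantities such as the mean squared error and the location of a phase boundary. We prove that universality holds for the entire solution. Let the $M\times N$ matrix, with $M$ proportional to $N$, have i.i.d.\ entries with a bounded density, exponential tails and the first three moments of a Gaussian. Consider least squares with Gaussian noise and a separable convex penalty that has a unique minimum and at most quadratic growth. The joint law of the estimate, the residual vector and the gradient is then within $N^{-1/4+o(1)}$, in total variation, of its law for a Gaussian matrix. For noiseless Basis Pursuit in the proportional regime, the probability of exact recovery agrees with the Gaussian one to the same accuracy. Hence the shape of the Donoho--Tanner transition inside its critical window is universal in this class. If the entries have no density, as for random signs, and the penalty is strongly convex, the two regression estimates can be coupled so that, with high probability, all coordinates agree up to $N^{-1/2+o(1)}$. The proofs rest on a local limit theorem weighted by the determinant of the inverse susceptibility matrix.
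\end{abstract}

\maketitle

\section{Introduction}

When the number of unknowns is comparable to the number of observations, a linear model $y=Hx_0+\zeta$ is usually fitted by minimizing a penalized cost,
\begin{equation}
\hat x=\underset{x}{\arg\min}\Big\{\frac1{2\sigma^2}\|y-Hx\|^2+\sum_{a=1}^N U(x_a)\Big\}.
\label{eq:LS}
\end{equation}
Here $H$ is a known $M\times N$ matrix, $x_0$ is the signal and $\zeta$ is noise. The choice $U(x)=\lambda|x|$ gives the Lasso. Its noiseless limit $\sigma\to0$ is Basis Pursuit, which passes sharply from failure to exact recovery as $M$ grows~\cite{DT05,ALMT}.

Ramezanali, Mitra and Sengupta~\cite{RMS} analyzed Eq.~\eqref{eq:LS} by a heuristic cavity calculation at zero temperature. They removed one variable and then one constraint, and expressed the reaction of the remaining system through the susceptibility matrix $\chi=(H^\T H/\sigma^2+U''(\hat x))^{-1}$. The outcome is a collection of $N$ independent scalar problems in Gaussian fields. They took $H$ to be Gaussian, while noting that other distributions are possible. Indeed, their calculation uses little more than independence and two moments, and it describes every coordinate of the solution. This raises a question. \emph{Can any feature of the solution reveal that the matrix was not Gaussian?}

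For Gaussian matrices, the mean field predictions have been proved by message passing~\cite{BM} and by Gordon's inequality~\cite{TOH,MM,CMW}. Much finer information is available too, including the distribution of debiased estimates~\cite{BZ} and the profile of the recovery probability in a window of $\sqrt N$ measurements~\cite{GNP}. These finer results rely on identities special to the Gaussian law. Donoho and Tanner~\cite{DT09} found in extensive experiments that the recovery probabilities of many other ensembles approach the Gaussian ones even within the transition region.

We show that, for a broad class of entry distributions, the answer to the question is no. Asymptotically, every event determined by the solution has the same probability as it has for a Gaussian matrix. No smoothness of the penalty is needed, and no continuity of the statistic being observed.

The paper is organized as follows. Section~\ref{sec:form} states the results, and Sec.~\ref{sec:earlier} compares them with earlier approaches. Section~\ref{sec:outline} reduces them to a local estimate and to properties of the Gaussian problem alone. Section~\ref{sec:BP} treats Basis Pursuit. The appendices prove the local estimate and complete the proofs for penalized least squares.

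\section{Formulation and Main Results}
\label{sec:form}

Write $H=A/\sqrt M$, where the entries of $A$ are i.i.d.\ with law $\mu$. We call $\mu$ \emph{admissible} if
\begin{equation}
\E A_{ia}=0,\qquad \E A_{ia}^2=1,\qquad \E A_{ia}^3=0,\qquad \E e^{c_0|A_{ia}|}<\infty\ \text{ for some }c_0>0 .
\end{equation}
The fourth cumulant $\kappa=\E A_{ia}^4-3$ is arbitrary. The uniform, Laplace and random sign distributions of unit variance are examples. The standard Gaussian law is denoted by $\gamma$, and $\P_\mu$ denotes probability when the entries have law $\mu$.

Fix $B\ge1$ and assume throughout that $1/B\le M/N\le B$. Constants $C,c>0$ may depend on $\mu,B,U,\sigma$ and $\sigma_\zeta$, but not on $M,N$ or $x_0$. In the proofs $N$ is taken large. The notation $\Ot(\cdot)$ hides a factor $C(\log N)^C$. Unmarked norms are Euclidean for vectors and operator norms for matrices.

For the regression problem we make the following assumption.

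\medskip\noindent\textbf{(R)} The numbers $\sigma,\sigma_\zeta>0$ are fixed, and $\zeta\sim N(0,\sigma_\zeta^2I_M)$ is independent of $A$. The function $U$ is fixed and convex, with $U(0)=0$ and $0<U(x)\le B(1+x^2)$ for $x\ne0$. The signal is deterministic, with $\|x_0\|^2\le BN$ and $\|x_0\|_\infty^2\le B\log N$.
\medskip

This covers $\lambda|x|^m$ for $1\le m\le2$ and the elastic net. A random signal independent of $(A,\zeta)$, such as a Bernoulli--Gaussian one, is handled by conditioning.

\begin{theorem}\label{thm:reg}
Assume (R), and let $\mu$ be admissible with a bounded density. Then $\hat x$ is almost surely unique. The vector
\[
\Psi=\big(\hat x,\ y-H\hat x,\ H^\T(y-H\hat x),\ \zeta\big)\in\R^{2N+2M}
\]
satisfies
\begin{equation}
\sup_{F\ \mathrm{Borel}}\big|\P_\mu(\Psi\in F)-\P_\gamma(\Psi\in F)\big|=\Ot(N^{-1/4}).
\end{equation}
\end{theorem}

For the Lasso, $\Psi$ determines the selected set of variables, the largest error, the smallest nonzero coefficients and the debiased vector $\hat x+H^\T(y-H\hat x)/(1-\|\hat x\|_0/M)$. Any limit law for such quantities, under any centering and scaling, therefore holds for $\mu$ if and only if it holds for $\gamma$. Likewise, simultaneous confidence intervals computed from the first three components of $\Psi$ have the same coverage under the two laws, up to $\Ot(N^{-1/4})$.

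\begin{theorem}\label{thm:BP}
Let $\mu$ be admissible with a bounded density. Let $x_0$ be any vector with $K$ nonzero entries, where $K$, $M-K$ and $N-M$ are all at least $N/B$. Let $\mathrm{Rec}$ be the event that $x_0$ is the unique minimizer of $\|x\|_1$ subject to $Hx=Hx_0$. Then
\begin{equation}
|\P_\mu(\mathrm{Rec})-\P_\gamma(\mathrm{Rec})|=\Ot(N^{-1/4}).
\end{equation}
\end{theorem}

Suppose that $K=\lfloor\rho_0N\rfloor$ with $\rho_0\in(0,1)$. Let $\delta_N$ and $\tau_N^2$, both of order $N$, be the mean and variance of the intrinsic volumes of the $\ell_1$ descent cone at $x_0$. The ratio $\delta_N/N$ has a limit in $(\rho_0,1)$~\cite{ALMT}. Goldstein, Nourdin and Peccati~\cite{GNP} proved that, for $M=\lfloor\delta_N+x\tau_N\rfloor$, the probability $\P_\gamma(\mathrm{Rec})$ tends to the standard normal distribution function at $x$. By Theorem~\ref{thm:BP} the same limit, with the same center and width, holds for $\mu$.

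For discrete entries one cannot expect closeness in total variation, because the row space of $H$ takes only countably many values. A coupling of all coordinates survives.

\begin{theorem}\label{thm:disc}
Assume (R), with $U$ strongly convex, and let $\mu$ be any admissible law. The estimates $\hat x^\mu$ and $\hat x^\gamma$ for the two ensembles can be coupled so that $\|\hat x^\mu-\hat x^\gamma\|_\infty=\Ot(N^{-1/2})$ with probability $1-\Ot(N^{-1/4})$.
\end{theorem}

\section{Earlier Approaches}
\label{sec:earlier}

Three methods have been used to go beyond Gaussian matrices. Lindeberg's replacement method gives universality of optimal values, of the location of recovery thresholds and of empirical distributions of coordinates~\cite{KM,OT,HS}. Moment expansions of message passing algorithms give universality of the Donoho--Tanner curve~\cite{BLM}, and extend to structured matrices~\cite{DSL,WZF}; see also Ref.~\cite{Proj}. Rigorous leave-one-out arguments, the counterpart of the cavity method, give the risk and the laws of individual coordinates for sufficiently smooth problems~\cite{EK,Han}.

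These methods compare smooth functions of averages or of a few coordinates. To our knowledge, they have given neither a total variation bound for the full solution nor the recovery probability inside the critical window. The gap is pointed out in Ref.~\cite{Poisson}: the empirical distribution does not resolve the Lasso coefficients of size $1/N$, which govern selective inference. Theorem~\ref{thm:reg} does resolve them. It does not cover the whole selection region studied there, which depends on $H$ through more than $\Psi$.

Our proof compares densities, and it borrows several ideas. The law of the minimizer is written as a Kac--Rice integral, as has been done for Gaussian data in Refs.~\cite{MBB,AMS}. We evaluate the integrand by exponential tilting and Fourier inversion, as Barvinok and Hartigan~\cite{BH} did for matrices with given row and column sums. The Fourier integral is controlled by the Brascamp--Lieb inequality, following Ball~\cite{Ball} and Rudelson and Vershynin~\cite{RV}. The relation between squared determinants and permanents goes back to Godsil and Gutman~\cite{GG}. The new steps are to carry the determinant through this analysis with vanishing relative error, and to eliminate the fourth cumulant by a normalization argument.

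\section{Outline of the Approach}
\label{sec:outline}

\paragraph*{Removing a Variable Direction and a Constraint Direction:}
The optimality conditions involve $A$ only through $Au$ and $A^\T v$, where $u$ is the error and $v$ is the residual or dual vector. We therefore remove these two directions, in place of two nodes. For unit vectors $\bu\in\R^N$ and $\bv\in\R^M$, let
\[
E=\{\lambda\bu^\T+\bv\nu^\T:\ \lambda\in\R^M,\ \nu\in\R^N\},\qquad d=\dim E=M+N-1 .
\]
The orthogonal projection of $A$ onto $E$ is
\begin{equation}
m=(A\bu)\bu^\T+\bv(A^\T\bv)^\T-(\bv^\T A\bu)\,\bv\bu^\T .
\label{eq:m}
\end{equation}
The matrices with the same $A\bu$ and $A^\T\bv$ form the \emph{slice} $m+E^\perp$. We index entries by $e=(i,a)$. The diagonal elements of the projection onto $E$ are $c_e=\bu_a^2+\bv_i^2-\bu_a^2\bv_i^2$, and $\sum_ec_e=d$.

\paragraph*{The Susceptibility Determinant:}
Changing variables from the data to the solution produces the Jacobian $\det\chi^{-1}$. We will see that, suitably normalized, it is a nonnegative combination of squared minors of $A$, and that this remains true for singular penalties. We treat one minor at a time.

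A \emph{record} is a tuple $\mathsf r=(\bu,\bv,m,I,S)$. Here $m\in E$, $S$ is a set of $k$ columns, and $I$ is a set of $k$ or $k-1$ rows. If $|I|=k$, put $\cD(A)=\det A_{IS}$. If $|I|=k-1$, let $\cD(A)$ be the determinant of $A_{IS}$ with the \emph{border row} $\sqrt k\,\bu_S^\T$ appended. When $\mu$ has density $f_\mu$, define
\begin{equation}
Z_\mu(\mathsf r)=\int_{m+E^\perp}\cD(A)^2\prod_ef_\mu(A_e)\,dA ,
\end{equation}
with Lebesgue measure on the slice. In the Gaussian case we write
\[
Z_\gamma=(2\pi)^{-d/2}e^{-\|m\|_F^2/2}\,k!\,\cN ,
\]
so that $k!\,\cN$ is the mean of $\cD^2$ under the Gaussian law conditioned on the slice.

Set $L=(\log N)^2$. A record is \emph{regular} if no $\bv_i$ vanishes and
\begin{equation}
\|\bu\|_\infty,\ \|\bv\|_\infty,\ \max_e|m_e|\le \frac L{\sqrt N},\qquad k\ge \frac NL,\qquad \cN\ge\frac1L .
\label{eq:regular}
\end{equation}

\begin{proposition}\label{prop:local}
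Let $\mu$ be admissible with a bounded density. Uniformly over regular records,
\begin{equation}
\frac{Z_\mu(\mathsf r)}{Z_\gamma(\mathsf r)}=e^{\kappa\Theta(\mathsf r)}\big(1+\Ot(N^{-1/2})\big),
\label{eq:local}
\end{equation}
where
\begin{equation}
\Theta=\frac1{24}\sum_e\big(m_e^4-6m_e^2c_e+3c_e^2\big)+\frac1{2k}\sum_{e\in I\times S}\big(m_e^2-c_e\big).
\label{eq:Theta}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:local}. The first sum in Eq.~\eqref{eq:Theta} corrects the density of $(A\bu,A^\T\bv)$. The second is the reaction of the determinant, and plays the role of an Onsager term.

\paragraph*{Cancellation by Normalization:}
Neither sum need be small. They must nevertheless cancel at a typical solution, because $\kappa$ can have either sign while probabilities add up to one.

Consider a random outcome whose law $P_\mu$ depends on the entry distribution. We say that it has \emph{slice form} on a set $G$ of outcomes if each outcome in $G$ has an associated record and, for every $\mu$ with a density,
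\begin{equation}
dP_\mu=Z_\mu(\mathsf r)\,d\nu\quad\text{on }G,
\end{equation}
where the measure $\nu$ does not depend on $\mu$.

\begin{proposition}\label{prop:transfer}
Suppose that an outcome has slice form on $G$, that all records on $G$ are regular, and that $P_\gamma(G)\ge1-C/N$. Then $\sup_F|P_\mu(F)-P_\gamma(F)|=\Ot(N^{-1/4})$ for every admissible $\mu$ with a bounded density.
\end{proposition}

\begin{proof}
The uniform and Laplace laws of unit variance have fourth cumulants $-6/5$ and $3$. Mixing them gives admissible laws $\mu_\pm$ with bounded densities and fourth cumulants $\pm1$. Let $\varepsilon=\Ot(N^{-1/2})$ bound the relative error in Eq.~\eqref{eq:local} for $\mu$, $\mu_+$ and $\mu_-$. Then
\[
1\ge\tfrac12\big[P_{\mu_+}(G)+P_{\mu_-}(G)\big]\ge(1-\varepsilon)\int_G\cosh\Theta\,dP_\gamma .
\]
Since $\cosh\Theta\ge1+\Theta^2/2$, this gives $\int_G\Theta^2dP_\gamma=\Ot(N^{-1/2})$. For any event $F$,
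\[
P_\gamma(F)-P_\mu(F)\le P_\gamma(G^c)+\int_G\Big(1-\frac{Z_\mu}{Z_\gamma}\Big)_+dP_\gamma
\le \frac CN+\varepsilon+|\kappa|\int_G|\Theta|\,dP_\gamma=\Ot(N^{-1/4}).
\]
The same bound for $F^c$ completes the proof.
\end{proof}

Regularity has to be checked only for Gaussian matrices. We need no prior knowledge of the solution under $\mu$.

We will twice use the following standard fact~\cite{Ledoux}. Condition a standard Gaussian vector on an affine subspace, and then on a convex subset with nonempty relative interior. Any $1$-Lipschitz function then deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

\section{Finite Size $\ell_1$-penalty Reconstruction}
\label{sec:BP}

We now prove Theorem~\ref{thm:BP}. Let $T$ be the support of $x_0$, let $\varsigma=\operatorname{sgn}x_0$, and consider the linear program
\begin{equation}
t_*=\min\{\|u_{T^c}\|_1:\ Au=0,\ \varsigma\cdot u=-1\}.
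\label{eq:LP}
\end{equation}
Recovery holds exactly when $\|u_{T^c}\|_1+\varsigma\cdot u>0$ for all nonzero $u\in\ker A$. Almost surely the program is feasible and any $M$ columns of $A$ are independent. Thus $\mathrm{Rec}=\{t_*>1\}$ up to a null set.

At an extreme point $u$ of the compact optimal set, the columns of the constraint matrix indexed by $T\cup\operatorname{supp}u$ are independent. A nonzero kernel vector has at least $M+1$ nonzero entries. Hence the support $S$ of $u$ contains $T$ and has size $k=M+1$. By duality, there is $v\in\R^M$ such that $s=A^\T v$ satisfies
\begin{equation}
s_T=t_*\varsigma_T,\qquad s_a=\operatorname{sgn}u_a\ \ (a\in S\setminus T),\qquad |s_a|\le1\ \ (a\notin S).
\label{eq:dual}
\end{equation}
For each candidate $S$, the submatrix $A_S$ determines $u$, then $t_*=\|u_{T^c}\|_1$, and then $v$. The inequalities in Eq.~\eqref{eq:dual} involve the other columns, so they are almost surely strict. It follows that the optimal $u$ and $v$ are unique. We take $(u,v,s)$ as the outcome. Its record has $\bu=u/\|u\|$, $\bv=v/\|v\|$, $m=\bv s^\T/\|v\|$, all $M$ rows, and the columns $S$.

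\paragraph*{Slice Form:}
Fix $S$ and $a_0\in T$, and put $S'=S\setminus\{a_0\}$ and $\tilde u=u_{S'}/u_{a_0}$. Column $a_0$ equals $-A_{S'}\tilde u$. Replacing this column by the variable $\tilde u$ has Jacobian $|\det A_{S'}|$. The vector $s_S$ is a function of $\tilde u$ alone.

Next replace the first row of $A_{S'}$ by $v$, using $A_{S'}^\T v=s_{S'}$. This has Jacobian $|\det A_{S'}|/|v_1|^M$. Finally, split each column outside $S$ into $s_a$ and its component orthogonal to $v$.

The remaining variables parametrize the slice affinely, and optimality of $S$ is a condition on $s$ alone. On the slice, the vector of cofactors of $A_S$ is parallel to $\bu_S$, so
\[
(\det A_{S'})^2=\bu_{a_0}^2\,\cD(A)^2/k .
\]
All factors other than $\cD(A)^2\prod_ef_\mu(A_e)$ depend only on the outcome. This is the slice form.

\paragraph*{Regularity for Gaussian Matrices:}
By rotation invariance, $\bv$ is uniform on the sphere. Hence $\|\bv\|_\infty\le C\sqrt{\log N/N}$ with probability $1-C/N$. Put $\theta=\|s_S\|/\|v\|$. With probability $1-Ce^{-cN}$ we have $\theta\le\|A\|\le C\sqrt N$. Moreover,
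\[
\|s_S\|^2=Kt_*^2+M+1-K\ge\max(1,t_*)^2N/B .
\]
Thus $\|s\|_\infty/\|v\|\le C$, which gives the required bound on $m$.

On the slice, $A_S$ restricted to $\bu_S^\perp$ is, in suitable orthonormal bases, a square matrix with one fixed row of length $\theta$ and $M-1$ standard Gaussian rows. Therefore $k!\,\cN=k\theta^2(M-1)!$, that is, $\cN=\theta^2/M$.

It remains to bound $\theta$ from below and $\bu$ from above. Fix $S$ and first ignore optimality. The kernel direction $\bu$ is uniform on the hemisphere $\varsigma\cdot\bu<0$ in $\R^S$. Given $\bu$, the restriction of $A_S^\T A_S$ to $\bu_S^\perp$ is rotation invariant and has the spectrum of $A_SA_S^\T$. It is thus an $M\times M$ Wishart matrix $W$ with $M+1$ degrees of freedom. Since $\|v\|^2=s_S^\T W^{-1}s_S$, the variable $\theta^2$ is chi-squared with two degrees of freedom, independently of $\bu$. Imposing optimality of $S$, the joint density of $(\bu,\theta)$ becomes proportional to
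\begin{equation}
\theta\, e^{-\theta^2/2}\ \P\big(|g_0|<\theta/\|s_S\|\big)^{N-M-1},\qquad g_0\sim N(0,1).
\label{eq:BPdens}
\end{equation}
For $\theta\le\|s_S\|/2$, doubling $\theta$ multiplies this density by at least $(3/2)^{N-M-1}e^{-3\theta^2/2}$. So $\theta\le c\sqrt N$ has exponentially small probability when $c$ is small. Outside this event $\cN\ge c$, after decreasing $c$.

The density~\eqref{eq:BPdens} depends on $\bu$ only through $t_*=\|\bu_{T^c}\|_1/|\varsigma\cdot\bu|$. Let $g=R\bu$, where $R^2$ is an independent chi-squared variable with $k$ degrees of freedom. Given $\varsigma\cdot g$ and $\|g_{T^c}\|_1$, the law of $g$ is that of a standard Gaussian vector in $\R^S$ under the same conditioning. Thus $g_T$ is a Gaussian conditioned on a hyperplane, and $(|g_a|)_{a\in S\setminus T}$ is a Gaussian conditioned on a simplex. By symmetry, their coordinates have means of size $|\varsigma\cdot g|/K$ and $\|g_{T^c}\|_1/(k-K)$. Both are at most $CR/\sqrt N$. Concentration and a union bound give $\|\bu\|_\infty\le C\sqrt{\log N/N}$ with probability $1-C/N$.

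Proposition~\ref{prop:transfer} now shows that the laws of $(u,v,s)$ under $\mu$ and $\gamma$ are within $\Ot(N^{-1/4})$ in total variation. Since $t_*$ is a function of $u$, Theorem~\ref{thm:BP} follows. \qed

\section{Afterword}

The cavity calculation suggests that the distribution of the matrix entries is forgotten at each node. We have shown that, under the stated assumptions, it is forgotten at all nodes jointly. The susceptibility is essential to this: its determinant cancels the fourth-cumulant correction to the density of the fields.

Several questions remain. We use the vanishing of the third moment, and we do not claim that the exponent $1/4$ is optimal. Theorem~\ref{thm:BP} does not cover discrete entries, and Theorem~\ref{thm:disc} does not cover the pure Lasso. Proposition~\ref{prop:transfer} is not tied to the quadratic loss. Applying it to other separable convex programs requires their slice form and the regularity of their Gaussian solutions.

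\appendix

\section{The Local Estimate}
\label{app:local}

We prove Proposition~\ref{prop:local}. For a regular record, $0<c_e\le2L^2/N$ and $|\Theta|\le CL^4$. We use two published inequalities. The first is Ball's form of the Brascamp--Lieb inequality~\cite{Ball}. If the orthogonal projection onto a subspace $E$ has positive diagonal $(c_e)$, then for measurable $\psi_e\ge0$,
\begin{equation}
\int_E\prod_e\psi_e(\eta_e)\,d\eta\le\prod_e\Big(c_e^{-1/2}\int_\R\psi_e^{1/c_e}\Big)^{c_e}.
\label{eq:BL}
\end{equation}
The second is due to Carlen, Lieb and Loss~\cite{CLL}. An $l\times l$ matrix $Y$ with rows $Y_i$ satisfies
\begin{equation}
|\per Y|\le l!\,l^{-l/2}\prod_i\|Y_i\| .
\label{eq:CLL}
\end{equation}

\subsection{Averaging the Squared Determinant}

\begin{lemma}\label{lem:det}
For each entry $e$ of a $k\times k$ matrix, let $\ell_e$ be a complex linear functional on polynomials with $\ell_e(1)=1$. Define its mean $X_e=\ell_e(x)$ and its variance $Y_e=\ell_e(x^2)-X_e^2$. The product functional sends $\det^2/k!$ to
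\begin{equation}
\cP(X,Y)=\frac1{k!}\sum_{j=0}^k\ \sum_{|R|=|J|=j}(\det X_{RJ})^2\,\per Y_{R^cJ^c}.
\label{eq:P}
\end{equation}
If all $|Y_e|\le3$, then
\begin{equation}
|\cP(X,Y)|\le\exp\Big\{\frac1k\sum_e\big(9|X_e|^2+4|Y_e-1|\big)\Big\}.
\label{eq:Pbound}
\end{equation}
\end{lemma}

\begin{proof}
Write the matrix as $X+X'$ and expand its determinant as $\sum\pm\det X_{RJ}\det X'_{R^cJ^c}$. The monomials in $X'$ are distinct and square-free. The functional annihilates the product of two different ones, which proves Eq.~\eqref{eq:P}.

Put $b=4\sum_e|Y_e-1|$, so that $\sum_e(|Y_e|^2-1)_+\le b$, and put $l=k-j$. If $l\ge k/2$, then Eq.~\eqref{eq:CLL} and the arithmetic--geometric mean inequality bound each permanent by $l!\,(1+b/l^2)^{l/2}\le l!\,e^{b/k}$. If $l<k/2$, each is at most $l!\,3^l\le l!\,3^j$.

The sum of $|\det X_{RJ}|^2$ at order $j$ is the $j$-th elementary symmetric function of the squared singular values of $X$. It is therefore at most $\|X\|_F^{2j}/j!$. Finally, $l!/k!\le(k!)^{-j/k}\le(3/k)^j$. Summing over $j$ gives Eq.~\eqref{eq:Pbound}.
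\end{proof}

A border row is included by giving it mean $\sqrt k\,\bu_S$ and variance zero. It adds at most $13$ to the exponent in Eq.~\eqref{eq:Pbound}. Below, the arguments of $\cP$ are always restricted to $I\times S$ and bordered when necessary.

\subsection{Fourier Representation}

Consider the function $\cD(A)^2\prod_ef_\mu(A_e)e^{m_eA_e}$. It is a finite linear combination of products of the functions $x^jf_\mu(x)e^{m_ex}$ with $j\le2$, each of which lies in $L^1\cap L^2$.

Its integral over $m'+E^\perp$ is continuous in $m'\in E$. Indeed, Eq.~\eqref{eq:BL} for $E^\perp$ shows that integration of a product over $E^\perp$ is a bounded multilinear form on the spaces $L^{1/(1-c_e)}$, in which translations are continuous. The Fourier transform of this function of $m'$ is integrable, by Eq.~\eqref{eq:BL} for $E$. Thus Fourier inversion holds at the point $m'=m$. With $\omega=m+i\eta$ and the bilinear pairing $\langle\omega,A\rangle=\sum_e\omega_eA_e$, it reads
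\begin{equation}
\cN\,\frac{Z_\mu}{Z_\gamma}=\int_E\cI_\mu(\eta)\,\frac{d\eta}{(2\pi)^{d/2}},\qquad
\cI_\mu(\eta)=\frac{e^{-\|m\|_F^2/2-i\langle\eta,m\rangle}}{k!}\,\E_\mu\big[\cD(A)^2e^{\langle\omega,A\rangle}\big].
\label{eq:Fourier}
\end{equation}

Let $\Lambda(\omega)=\log\E e^{\omega A_e}$. It is analytic on a fixed disk $|\omega|\le2\delta_0$, where
\begin{equation}
\Lambda(\omega)=\frac{\omega^2}2+\frac{\kappa\omega^4}{24}+O(|\omega|^5).
\label{eq:Lambda}
\end{equation}
When $|\eta_e|\le\delta_0$, the functional $h\mapsto\E[h(A_e)e^{\omega_eA_e}]$ is $e^{\Lambda(\omega_e)}$ times a normalized functional with mean $\Lambda'(\omega_e)$ and variance $\Lambda''(\omega_e)$. If this holds for all $e$, then
\begin{equation}
\cI_\mu(\eta)=e^{-\|\eta\|_F^2/2}\exp\Big\{\sum_e\big[\Lambda(\omega_e)-\omega_e^2/2\big]\Big\}\,\cP\big(\Lambda'(\omega),\Lambda''(\omega)\big).
\label{eq:I}
\end{equation}
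Put $\delta_1=L^4/\sqrt N$ and $\delta_2=L^7/\sqrt N$. We split $E$ into the convex set $\mathcal B=\{\eta:\max_e|\eta_e|\le\delta_2\}$ and its complement.

\subsection{Large Frequencies}
\label{app:tail}

We first bound $\cI_\mu$ everywhere by a product. For $|\eta_e|\le\delta_0$, define
\[
\psi_e(\eta_e)=\exp\big(-\eta_e^2/2+C\eta_e^4+CL\eta_e^2/N\big).
\]
Decreasing $\delta_0$, we may assume that $\psi_e\le e^{-\eta_e^2/3}$ and $|\Lambda''(\omega_e)|\le3$ in this range.

For $|\eta_e|>\delta_0$, put $\phi_j=\E[A_e^je^{\omega_eA_e}]$. For a quadratic polynomial $h$ and any $r>0$,
\begin{equation}
\E[h(A_e)e^{\omega_eA_e}]=\phi_0h(0)+\phi_1\frac{h(r)-h(-r)}{2r}+\phi_2\frac{h(r)+h(-r)-2h(0)}{2r^2}.
\label{eq:three}
\end{equation}
This is a combination of point evaluations, which have $|X_e|\le r$ and $Y_e=0$. In this range define
\[
\psi_e(\eta_e)=e^{(9r^2+4)/k}\big(|\phi_0|+|\phi_1|/r+2|\phi_2|/r^2\big).
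\]
Because $\mu$ has a density, the modulus of its characteristic function is bounded away from one on $|\eta_e|>\delta_0$. The function $\phi_0$ differs from it by $O(|m_e|)$, and $\phi_1,\phi_2$ are bounded. For a large fixed $r$ we therefore have, using Plancherel's theorem for the second bound,
\begin{equation}
\sup_{|\eta_e|>\delta_0}\psi_e\le1-c,\qquad\int_{|\eta_e|>\delta_0}\psi_e^2\le C .
\label{eq:far}
\end{equation}

Expand Eq.~\eqref{eq:three} at all entries with $|\eta_e|>\delta_0$, and apply Eq.~\eqref{eq:Pbound} to each resulting term. At the other entries, Eq.~\eqref{eq:Lambda} gives
\[
\operatorname{Re}\Lambda(\omega_e)-\frac{m_e^2}2\le-\frac{\eta_e^2}2+C(m_e^4+\eta_e^4),\qquad
|X_e|^2+|Y_e-1|\le C(m_e^2+\eta_e^2).
\]
Since $\sum_e(m_e^4+m_e^2/k)\le CL^4$ and $1/k\le L/N$, we obtain
\begin{equation}
|\cI_\mu(\eta)|\le e^{CL^4}\prod_e\psi_e(\eta_e).
\label{eq:prod}
\end{equation}

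Let $\tilde\psi_e=\psi_e\exp(\delta_1^2\mathbf 1\{|\eta_e|>\delta_1\}/12)$. We claim that
\begin{equation}
(2\pi c_e)^{-1/2}\int_\R\tilde\psi_e^{1/c_e}\le1+CL^2/N .
\label{eq:oneD}
\end{equation}
On $|\eta_e|\le\delta_1$, substitute $\eta_e=\sqrt{c_e}\,x$ and use $e^b\le1+be^b$ for $b\ge0$. The contribution is at most $1+C(c_e+L/N)$. On $\delta_1<|\eta_e|\le\delta_0$ we have $\tilde\psi_e\le e^{-\eta_e^2/4}$, and the contribution is at most $Ce^{-L^6/8}$. By Eq.~\eqref{eq:far}, the rest contributes at most $Cc_e^{-1/2}(1-c/2)^{1/c_e-2}\le Cc_e$. This proves the claim. Equation~\eqref{eq:BL} now gives
\begin{equation}
\int_E\prod_e\tilde\psi_e(\eta_e)\,\frac{d\eta}{(2\pi)^{d/2}}\le e^{CL^2}.
\label{eq:BLused}
\end{equation}

Next we show that one large entry of $\eta\in E$ forces many others. Suppose $|\eta_{ia}|>\delta_2$. By Eq.~\eqref{eq:regular}, at least $N/(2L^2)$ columns $b$ have $\bu_b^2\ge1/(2N)$, and at least as many rows $j$ have $\bv_j^2\ge1/(2M)$. From these form at least $N/(3L^2)$ pairs $(j,b)$ with distinct rows $j\ne i$ and distinct columns $b\ne a$. Every $\eta\in E$ satisfies
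\[
\bv_j\bu_b\,\eta_{ia}=\bv_j\bu_a\,\eta_{ib}+\bv_i\bu_b\,\eta_{ja}-\bv_i\bu_a\,\eta_{jb}.
\]
For each pair, one of the three entries on the right has modulus at least $\delta_2/(CL^2)>\delta_1$. The triples are disjoint. Hence $\prod_e\psi_e\le e^{-L^6/36}\prod_e\tilde\psi_e$ outside $\mathcal B$. Combining this with Eqs.~\eqref{eq:prod} and~\eqref{eq:BLused},
\begin{equation}
\int_{E\setminus\mathcal B}|\cI_\mu|\,\frac{d\eta}{(2\pi)^{d/2}}\le e^{CL^4-L^6/36}\le\frac{e^{\kappa\Theta}}N .
\label{eq:tail}
\end{equation}

\subsection{Small Frequencies}

On $\mathcal B$ we have $|\omega_e|=\Ot(N^{-1/2})$. By Eq.~\eqref{eq:Lambda},
\[
\Lambda'(\omega_e)=\omega_e+\Ot(N^{-3/2}),\qquad
\Lambda''(\omega_e)=e^{\varepsilon_e},\qquad\varepsilon_e=\frac\kappa2\omega_e^2+\Ot(N^{-3/2}).
\]
Put $\bar\varepsilon=\max_e|\varepsilon_e|=\Ot(N^{-1})$ and $\Upsilon=k^{-1}\sum_{e\in I\times S}\varepsilon_e$.

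Consider a permanent of order $l=k-j$ in Eq.~\eqref{eq:P}. If it contains the border row, it vanishes for both $\mu$ and $\gamma$. Otherwise it equals $l!\,\E\exp\sum_i\varepsilon_{i\pi(i)}$, where $\pi$ is a uniform bijection from its rows to its columns. The exponent has mean $\Upsilon+O(j\bar\varepsilon)$. Revealing $\pi$ one value at a time gives martingale differences bounded by $4\bar\varepsilon$. Azuma's inequality, applied to the real and imaginary parts, shows that the permanent is
\begin{equation}
l!\;e^{\Upsilon+O(j\bar\varepsilon)}\big(1+\Ot(N^{-1/2})\big).
\label{eq:per}
\end{equation}

Let $X$ and $X^0$ be the $k\times k$ matrices of means for $\mu$ and $\gamma$. The matrix $X^0$ is $\omega_{IS}$, with the border row if there is one. It has rank at most two, because that row is parallel to $\bu_S$. Also
\[
\|X^0\|_F=\sqrt k\,\Ot(1),\qquad\|X-X^0\|_F=\sqrt k\,\Ot(N^{-1}).
\]
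For $j\le2$ it follows that $\sum_{R,J}|(\det X_{RJ})^2-(\det X^0_{RJ})^2|=k^j\Ot(N^{-1})$. The squared singular values of $X$ after the second sum to at most $\|X-X^0\|_F^2$. So for $j\ge3$,
\[
k^{-j}\sum_{R,J}|\det X_{RJ}|^2\le\Ot(1)\,\big(\|X-X^0\|_F^2/k\big)^{j-2},
\]
uniformly in $j$. Insert these bounds and Eq.~\eqref{eq:per} into Eq.~\eqref{eq:P}, and use $l!/k!\le(3/k)^j$. The result is
\[
\cP\big(\Lambda'(\omega),\Lambda''(\omega)\big)=e^{\Upsilon}\big[\cP_0(\eta)+\Ot(N^{-1/2})\big],
\]
where $\cP_0(\eta)=\Ot(1)$ is the value for $\gamma$. Thus Eq.~\eqref{eq:I} becomes
\begin{equation}
\cI_\mu(\eta)=e^{-\|\eta\|_F^2/2}\,e^{\kappa\vartheta(\eta)}\big[\cP_0(\eta)+\Ot(N^{-1/2})\big],\qquad
\vartheta=\frac1{24}\sum_e\omega_e^4+\frac1{2k}\sum_{e\in I\times S}\omega_e^2 .
\label{eq:bulk}
\end{equation}

Let $\eta$ be a standard Gaussian vector in $E$. Then $\eta_e\sim N(0,c_e)$, so the mean of $\vartheta$ is exactly $\Theta$. The probability of $E\setminus\mathcal B$ is at most $2MNe^{-L^{12}/4}$, and $\vartheta$ has a polynomially bounded second moment. Conditioning on $\mathcal B$ therefore changes the mean by $O(1/N)$.

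On $\mathcal B$, the gradient of $\vartheta$ has norm at most $C(N\delta_2^3+\delta_2)=\Ot(N^{-1/2})$. Concentration on this convex set gives
\[
\E\big[\mathbf 1_{\mathcal B}\,|e^{\kappa(\vartheta-\Theta)}-1|\big]=\Ot(N^{-1/2}).
\]
Equations~\eqref{eq:Fourier} and~\eqref{eq:tail} for $\gamma$ give $\E[\mathbf 1_{\mathcal B}\cP_0]=\cN+O(1/N)$. Integrating Eq.~\eqref{eq:bulk} and adding Eq.~\eqref{eq:tail}, we find
\[
\cN\,Z_\mu/Z_\gamma=e^{\kappa\Theta}\big[\cN+\Ot(N^{-1/2})\big].
\]
Since $\cN\ge1/L$, Proposition~\ref{prop:local} follows. \qed

\section{Penalized Least Squares}
\label{app:reg}

We prove Theorem~\ref{thm:reg} by checking the hypotheses of Proposition~\ref{prop:transfer}. Replacing $U$ by $\sigma^2U$, we may take $\sigma=1$. Put $u=\hat x-x_0$ and $v=y-H\hat x$. The optimality conditions are
\begin{equation}
s=H^\T v,\qquad v+Hu=\zeta,\qquad s_a\in\partial U(x_{0a}+u_a).
\label{eq:KKT}
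\end{equation}
Minimizers exist because $U(x)\ge c(|x|-1)$. They form a convex set and share the same $v$ and $s$. Below, $\varphi_b$ denotes the centered Gaussian density with covariance $bI$ on the space containing its argument.

\subsection{Slice Form}

Parametrize the last condition in Eq.~\eqref{eq:KKT} by $z_a=u_a+s_a\in\R$. Both $u_a$ and $s_a$ are nondecreasing $1$-Lipschitz functions of $z_a$. Let $p$ be the diagonal matrix with entries $p_a=du_a/dz_a\in[0,1]$, defined almost everywhere.

Fix all rows of $H$ except the first, $H_1$. On $\{v_1\ne0\}$, Eq.~\eqref{eq:KKT} defines a locally Lipschitz map $(z,v)\mapsto(H_1,\zeta)$ between spaces of dimension $N+M$. Implicit differentiation shows that its Jacobian has modulus $\mathcal J/|v_1|^N$, where
\begin{equation}
\mathcal J=\det(1-p+H^\T Hp)=\sum_{|I|=|S|}\pi_z(S)\,(\det H_{IS})^2,\qquad
\pi_z(S)=\prod_{a\in S}p_a\prod_{a\notin S}(1-p_a).
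\label{eq:J}
\end{equation}
The second equality follows by expanding in principal minors and applying the Cauchy--Binet formula. For smooth $U$, $\mathcal J=\det p\,\det\chi^{-1}$.

If $v=0$, then $s=0$, so $\hat x=0$ and $y=0$. This has probability zero. The event $v_1=0\ne v_i$ is the image of a null set under the analogous map for row $i$, so it is also null. By the area formula, almost every fiber of our map is countable. Convexity then makes the minimizer almost surely unique. The same formula shows that $\mathcal J$ is almost surely defined and positive.

Given the data, draw $(I,S)$ with probability proportional to its term in Eq.~\eqref{eq:J}. The area formula gives the joint law of $(z,v,I,S,H)$ as
\begin{equation}
\pi_z(S)\,(\det H_{IS})^2\,\varphi_{\sigma_\zeta^2}(v+Hu)\,f_H(H)\,\delta(s-H^\T v)\,dH\,dz\,dv .
\label{eq:KR}
\end{equation}
Here $f_H$ is the density of $H$, and $\delta(s-H^\T v)\,dH$ is $\|v\|^{-N}$ times Lebesgue measure on $\{H^\T v=s\}$.

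Let $w$ be the component of $Hu$ orthogonal to $v$, and take $(z,v,w,I,S)$ as the outcome. It determines $Hu$, because $v\cdot Hu=s\cdot u$, and hence it determines $\Psi$. For $u\ne0$ it also determines a record, with $\bu=u/\|u\|$, $\bv=v/\|v\|$ and $m$ as in Eq.~\eqref{eq:m}. Integrating Eq.~\eqref{eq:KR} over $H$ at fixed $w$ is an integration over the slice. This proves the slice form on $\{u\ne0\}$.

\subsection{Norm Bounds}

For the rest of this appendix, $H$ is Gaussian. Put $q=\|u\|^2/M$ and $\rho^2=\|v\|^2/M$. We claim that, with probability $1-Ce^{-cN}$,
\begin{equation}
c\le q\le C,\qquad c\le\rho\le C,\qquad\|s\|+\|Hu\|\le C\sqrt N .
\label{eq:macro}
\end{equation}
With this probability, $\|H\|\le C$ and $c\sqrt N\le\|\zeta\|\le C\sqrt N$. Also, by the restricted isometry property~\cite{FR}, $\|Hx\|\ge\|x\|/2$ for all $x$ with at most $c_1N$ nonzero entries, for some fixed $c_1>0$.

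\emph{Upper bounds.} Comparing the costs of $\hat x$ and $x_0$ gives $\|v\|^2+\sum_aU(\hat x_a)\le CN$. This bounds $v$, $s$ and $Hu$, and it gives $\|u\|_1\le CN$. Split $u=u'+u''$, where $u'$ keeps the $\lfloor c_1N\rfloor$ largest entries. Then $\|u''\|_\infty\le C$, and $\|u'\|\le2\|Hu\|+2\|Hu''\|\le C\sqrt N$.

\emph{Lower bound on $\rho$.} Fix a small $b>0$. Since $0$ is the unique minimizer of $U$, there is $c_b>0$ such that $|s_a|\ge c_b$ whenever $|\hat x_a|\ge b$. If $\rho$ is small enough, at most $bN$ indices have $|\hat x_a|\ge b$. Then $y=v+H\hat x$ lies within $Cb\sqrt N$ of the span of $\lfloor bN\rfloor$ columns. On the other hand, given $H$, the distance from $y=Hx_0+\zeta$ to any one such span exceeds $\sigma_\zeta\sqrt M/2$ except with probability $e^{-c_2N}$, where $c_2$ does not depend on the small number $b$. A union bound over the spans proves the claim for small $b$.

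\emph{Lower bound on $q$.} At least half of the indices have $|x_{0a}|\le\sqrt{2B}$. Let $C_1$ bound the subgradients of $U$ on $|x|\le\sqrt{2B}+1$. Given $\zeta$, the entries of $H^\T\zeta$ are i.i.d.\ Gaussian. So, with probability $1-Ce^{-cN}$, at least $cN$ of these indices have $|(H^\T\zeta)_a|\ge C_1+1$. Since $s=H^\T\zeta-H^\T Hu$, each of them has $|u_a|>1$ or $|(H^\T Hu)_a|\ge1$. Hence $(1+\|H\|^4)\|u\|^2\ge cN$. This proves Eq.~\eqref{eq:macro}.

\subsection{Comparison with Independent Nodes}

We first compute $\cN$. Choose orthonormal bases of $\R^I$ and $\R^S$ whose first vectors are parallel to $\bv_I$ and $\bu_S$. On the slice, $A_{IS}$ then has independent Gaussian entries, which are standard outside the first row and column. Let $\mathsf C$ and $\mathsf R$ be the expected squared lengths of the first column and the first row, both without the corner entry. By Eq.~\eqref{eq:m},
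\begin{align}
\mathsf C&=\|\bu_S\|^2\operatorname{dist}\big((A\bu)_I,\R\bv_I\big)^2+(k-1)\|\bu_{S^c}\|^2,\nonumber\\
\mathsf R&=\|\bv_I\|^2\operatorname{dist}\big((A^\T\bv)_S,\R\bu_S\big)^2+(k-1)\|\bv_{I^c}\|^2 .
\label{eq:CR}
\end{align}
Expand the determinant along that row and column. Distinct minors of the remaining block are orthogonal, so for $k\ge2$,
\begin{equation}
k!\,\cN=(k-1)!\,\E[\mathrm{corner}^2]+(k-2)!\,\mathsf C\,\mathsf R .
\label{eq:N}
\end{equation}
In particular, $\cN\le CN^2$ under Eq.~\eqref{eq:macro}. This bound is immediate for $k\le1$.

By Eq.~\eqref{eq:KR}, the Gaussian density of the outcome is
\[
\pi_z(S)\,\frac{k!}{M^k}\,\cN\,\varphi_{\rho^2}(s)\,\varphi_q(w)\,\varphi_{\sigma_\zeta^2}(w)\,
\varphi_{\sigma_\zeta^2}\big(\sqrt M(\rho+\beta/\rho)\big),\qquad\beta=\frac{u\cdot s}M .
\]
Restrict it to Eq.~\eqref{eq:macro} and replace $\cN$ by its upper bound. Put $\tau^2=q+\sigma_\zeta^2$ and $t=\rho/\tau$. Integration over $w$ gives at most $(2\pi\tau^2)^{-(M-1)/2}$. Integration over the direction of $v$ turns $dv$ into at most $N^C(2\pi e\rho^2)^{M/2}d\rho$. Summation over $I$ gives $\binom Mk$. Now use the identities
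\[
\frac{M!\,t^M}{(M-k)!\,M^k}=\frac{M!}{M^M}\,e^{Mt}\,t^k\,\mathrm{Poi}_{Mt}(M-k),\qquad
\varphi_{\rho^2}(s)=\varphi_{\rho^2}(s+tu)\,e^{M(2t\beta+t^2q)/(2\rho^2)},
\]
where $\mathrm{Poi}_b$ is the Poisson mass function with mean $b$. After Stirling's formula, the remaining exponentials combine into
\[
\exp\big\{-M(\rho^2+\beta-t\sigma_\zeta^2)^2/(2\rho^2\sigma_\zeta^2)\big\}\le1 .
\]
The restricted density of $(z,\rho,S)$ is therefore at most
\begin{equation}
N^C\ \big[\pi_z(S)\,t^{k}\,\varphi_{\rho^2}(s+tu)\big]\ \mathrm{Poi}_{Mt}(M-k).
\label{eq:dom}
\end{equation}
The parameter $t\in[c,C]$ depends on $z$. Under Eq.~\eqref{eq:macro}, rounding it to a multiple of $1/N$ changes this bound by a constant factor. We may thus treat $t$ as fixed and sum over $O(N)$ values.

For fixed $t$ and $\rho$, the bracket in Eq.~\eqref{eq:dom} is a product probability measure on $(z,S)$. To see this, change variables to $\xi_a=u_a+s_a/t$, for which $t\,d\xi_a/dz_a=tp_a+1-p_a$. The $\xi_a$ become independent $N(0,\rho^2/t^2)$ variables. Given $\xi$, each $a$ belongs to $S$ independently, with probability $du_a/d\xi_a$. These are the scalar problems of Ref.~\cite{RMS}, with $\sigma_{\rm eff}^2=1/t$. We draw four conclusions.

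\begin{enumerate}
\item The function $u_a(\xi_a)$ is $1$-Lipschitz and vanishes on $\partial U(x_{0a})/t$. Convexity and the growth bound give $|\partial U(x)|\le C(1+|x|)$. So $\|u\|_\infty+\|s\|_\infty\le C\sqrt{\log N}$, outside a set whose product measure is smaller than any prescribed power of $1/N$ when $C$ is large.
\item Suppose $|x_{0a}|\le\sqrt{2B}$. As $u_a$ goes from $0$ to $1$, $\xi_a$ stays in a bounded interval. Hence $a\in S$ has probability $\int\varphi_{\rho^2/t^2}(\xi)\,du_a(\xi)\ge c$. Thus $k\ge cN$ outside a set of exponentially small product measure.
\item The Poisson factor is exponentially small unless $M-k\ge cN$.
\item The function $\varphi_q(w)\varphi_{\sigma_\zeta^2}(w)$ is proportional to a Gaussian density of variance $q\sigma_\zeta^2/\tau^2\ge c$. Restricting its integral to $\|w\|\le c\sqrt N$, for small $c$, inserts an exponentially small factor in Eq.~\eqref{eq:dom}.
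\end{enumerate}
Each of these gains exceeds the polynomial loss. With probability $1-C/N$ under $\P_\gamma$, we therefore have Eq.~\eqref{eq:macro} and
\begin{equation}
\|u\|_\infty+\|s\|_\infty\le C\sqrt{\log N},\qquad k\ge cN,\qquad M-k\ge cN,\qquad\|w\|\ge c\sqrt N .
\label{eq:good}
\end{equation}

Finally, the law of $(H,\zeta)$ is invariant under rotations of $\R^M$, so $v$ and $w$ span a uniformly random plane. With probability $1-C/N$, every unit vector in this plane has entries at most $C\sqrt{\log N/N}$, and has norm at least $c'>0$ on every set of $cN$ coordinates. For the latter claim, note that a uniform unit vector has fewer than $cN/2$ entries below a small multiple of $N^{-1/2}$, except with exponentially small probability. A finite net of the unit circle then gives the claim for the whole plane.

The vector $A\bu=Hu/\sqrt q$ lies in this plane, and $A^\T\bv=s/\rho$. By Eq.~\eqref{eq:m}, $\max_e|m_e|\le C\log N/\sqrt N$. Also $\|\bv_{I^c}\|\ge c'$ and $\operatorname{dist}((A\bu)_I,\R\bv_I)\ge c'\|w\|/\sqrt q$. Equations~\eqref{eq:CR} and~\eqref{eq:N} now give $\mathsf C,\mathsf R\ge cN$ and $\cN\ge c$. The record is regular with probability $1-C/N$, and Proposition~\ref{prop:transfer} proves Theorem~\ref{thm:reg}. \qed

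\section{Entries without a Density}
\label{app:disc}

We prove Theorem~\ref{thm:disc}, again with $\sigma=1$. Put $\epsilon=L^5/\sqrt N$ and
\[
A'=A^\circ+\epsilon\Gamma,\qquad A^\circ=\sqrt{1-\epsilon^2}\,A,
\]
where $\Gamma$ is an independent standard Gaussian matrix. We show that Theorem~\ref{thm:reg} holds for $A'$, and then that passing from $A$ to $A'$ moves each coordinate very little.

\subsection{The Local Estimate after Smoothing}

The law of $A'_e$ is admissible, with exponential moments bounded uniformly in $N$. It has a bounded density, so Eq.~\eqref{eq:Fourier} holds. The only step of Appendix~\ref{app:local} that uses the density quantitatively is the treatment of $|\eta_e|>\delta_0$, which we now redo.

For a polynomial $h$,
\[
\E\big[h(A'_e)e^{\omega_eA'_e}\big]=e^{\epsilon^2\omega_e^2/2}\,\E\big[e^{\omega_eA_e^\circ}\,h(A_e^\circ+\epsilon^2\omega_e+\epsilon\Gamma_e)\big].
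\]
Apart from the prefactor, smoothing thus shifts means by $\epsilon^2\omega_e$ and variances by $\epsilon^2$. Let $\phi_j=\E[(A_e^\circ)^je^{\omega_eA_e^\circ}]$, so that $|\phi_1|,|\phi_2|\le1+o(1)$. If $|\phi_0|\ge0.9$, normalize by $\phi_0$; the resulting variance has modulus less than $3$. If $|\phi_0|<0.9$, apply Eq.~\eqref{eq:three} to $A_e^\circ$, with $r$ so large that the total weight is at most one.

In both cases the total weight is at most $\exp\{(1-\epsilon^2)m_e^2/2+Cm_e^4\}$. By Lemma~\ref{lem:det}, the entry contributes to Eq.~\eqref{eq:prod} a factor of at most
\[
\exp\big\{Cm_e^4-\epsilon^2\eta_e^2/2+C(1+\epsilon^4\eta_e^2)/k\big\}\le e^{-\epsilon^2\eta_e^2/3}.
\]
We take the right side as $\psi_e$ on $|\eta_e|>\delta_0$. Since $\delta_1=\epsilon/L$, we have $\tilde\psi_e\le e^{-\epsilon^2\eta_e^2/4}$ there. This range contributes at most $C\epsilon^{-1}e^{-\epsilon^2\delta_0^2/(4c_e)}\le1/N$ to Eq.~\eqref{eq:oneD}.

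The rest of the argument is unchanged. Thus the error $u'$ for $A'$ can be coupled to equal the error for a Gaussian matrix with probability $1-\Ot(N^{-1/4})$. By Eq.~\eqref{eq:good}, $\|u'\|_\infty\le L$ with probability $1-\Ot(N^{-1/4})$.

\subsection{Removing a Variable Node}

Let $u$ be the error for $A$, with the same noise. Let $\Omega$ be the event $\|A\|+\|\Gamma\|\le C\sqrt N$. By the standard norm bound for matrices with independent subexponential entries~\cite{ALPT}, it has probability $1-C/N$.

Fix $a$, and let $h_a$ and $h'_a$ be the $a$-th columns of $H$ and $H'=A'/\sqrt M$. For $b\in\R^M$, let $\cR(b)$ be the residual at the minimizer of
\[
\tfrac12\|b-H_{\backslash a}u_{\backslash a}\|^2+\sum_{a'\ne a}U(x_{0a'}+u_{a'}),
\]
and define $\cR'$ in the same way from $H'$. These maps are gradients of Moreau envelopes, so they are monotone and $1$-Lipschitz. They do not depend on column $a$. If the other columns obey the norm bound of $\Omega$ and $\|b\|\le C\sqrt N$, strong convexity shows that both minimizers have norm $O(\sqrt N)$ and differ by $O(\epsilon\sqrt N)$. Hence
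\begin{equation}
\|\cR'(b)\|\le C\sqrt N,\qquad\|\cR(b)-\cR'(b)\|\le C\epsilon\sqrt N .
\label{eq:stab}
\end{equation}

Define $F(t)=h_a\cdot\cR(\zeta-th_a)$ and $\tilde F(t)=h_a'\cdot\cR'(\zeta-th_a')$. Both are nonincreasing. The optimality conditions read $F(u_a)\in\partial U(x_{0a}+u_a)$ and $\tilde F(u'_a)\in\partial U(x_{0a}+u'_a)$. Strong convexity and monotonicity give
\begin{equation}
|u_a-u_a'|\le C\,|F(u_a')-\tilde F(u_a')| .
\label{eq:coord}
\end{equation}
On $\Omega$ we have $F(t)-\tilde F(t)=Q(\zeta-th_a)+O(\epsilon|t|)$, where
\[
Q(b)=h_a\cdot\big(\cR(b)-\cR'(b)\big)+(h_a-h'_a)\cdot\cR'(b).
\]
Column $a$ is independent of $\cR(\zeta)$ and $\cR'(\zeta)$. By Eq.~\eqref{eq:stab} and Bernstein's inequality,
\[
\P\big(\Omega,\ |Q(\zeta)|>L^3\epsilon\big)\le Ce^{-cL^3}.
\]
Given matrices in $\Omega$ and $|t|\le L$, the likelihood ratio of $\zeta-th_a$ with respect to $\zeta$ has second moment at most $e^{CL^2}$. By the Cauchy--Schwarz inequality, the last bound also holds for $Q(\zeta-th_a)$, with a smaller $c$.

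The functions $F$ and $\tilde F$ are $C$-Lipschitz on $\Omega$. Take a union bound over $a$ and over a grid of mesh $1/N$ in $[-L,L]$. Equation~\eqref{eq:coord} then gives $\|u-u'\|_\infty\le CL^3\epsilon=\Ot(N^{-1/2})$ with probability $1-\Ot(N^{-1/4})$. Gluing this coupling to the previous one proves Theorem~\ref{thm:disc}. \qed

\end{document}
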